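\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}
\newcommand{\HH}[1]{$(\mathcal{H}#1)$}

\begin{document}

\begin{center}
{\Large A short proof of the Cauchy limit for the least squares estimator\\
in non-ergodic Gaussian Ornstein-Uhlenbeck models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small\noindent{\bf Abstract}: In explosive linear models, the
rescaled least squares error typically has a Cauchy limit.
El Machkouri, Es-Sebaiy and Ouknine proved this for
$dX_t=\theta X_tdt+dG_t$, $\theta>0$, with a general Gaussian noise
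$G$. We give a shorter proof by comparing $X$ with the process $U$
that has the same noise and the opposite drift. The difference $X-U$ is
differentiable, and the ordinary chain rule gives
$(X_t-U_t)^2=2\theta\int_0^t(X_s^2-U_s^2)ds$. The theorem follows from
this identity and the computation of one covariance. No H\"older
regularity is needed. We also give a necessary and sufficient
condition for strong consistency in the nondegenerate case, and we
treat fractional, sub-fractional and bifractional Brownian motions by
a single argument.}

\section{Introduction}
Drift estimation behaves quite differently in explosive and in ergodic
linear models: in the former the error is exponentially small, and its
limit law is not Gaussian. The following works are the closest to
ours.
\begin{description}
\item{- } Classical models: For the explosive Gaussian autoregression,
the Cauchy limit goes back to White \cite{White} and Anderson
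\cite{Anderson}. Anderson approximates the error by the ratio of two
weighted sums of the noise, one carried by its last values and the
other by its first values. Dependent innovations are treated along
these lines in \cite{Blum}. For diffusions, see \cite{DK}.
\item{- } Fractional noise: Belfadli, Es-Sebaiy and Ouknine \cite{BEO}
obtained the Cauchy limit for the Ornstein-Uhlenbeck process driven by
a fractional Brownian motion with $H>\frac12$.
\item{- } General Gaussian noise: El Machkouri, Es-Sebaiy and Ouknine
\cite{EEO} gave an elementary proof under four assumptions on the
noise. It combines an almost sure limit for the rescaled process,
another for the denominator of the estimator, an expansion of the
numerator by repeated integration by parts, and a joint limit theorem
for arbitrary functionals of the noise, adapted from \cite{EN}. The
extension to Vasicek models in \cite{EE} follows the same scheme, and
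the assumptions are checked for further noises in \cite{Lu} and
\cite{CGL}.
\end{description}
The setting here is that of \cite{EEO}. One observes on $[0,t]$ the
solution of
\begin{equation}\label{OU}
X_0=0;\quad dX_t=\theta X_tdt+dG_t,
\end{equation}
where $G$ is Gaussian, and one estimates $\theta>0$ by
\begin{equation}\label{est}
\widetilde\theta_t=\frac{X_t^2}{2\int_0^tX_s^2ds}
\end{equation}
(with the value $0$ if the denominator vanishes). When $G$ is H\"older
continuous of order greater than $\frac12$, this is the least squares
estimator $\int_0^tX_sdX_s/\int_0^tX_s^2ds$.

Our purpose is a simpler proof of the main result of \cite{EEO}, the
Cauchy limit of $e^{\theta t}(\widetilde\theta_t-\theta)$ (Theorem
\ref{cauchy} below). Two of the assumptions of \cite{EEO} concern
$U_t=e^{-\theta t}\int_0^te^{\theta s}dG_s$, which, as is well known,
solves (\ref{OU}) with $-\theta$ in place of $\theta$. We subtract the
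two equations. The noise cancels, leaving $(X-U)'=\theta(X+U)$, and
multiplication by $2(X-U)$ turns (\ref{est}) into
\begin{equation}\label{formula}
\widetilde\theta_t=\theta\,
\frac{X_t^2}{(X_t-U_t)^2+2\theta\int_0^tU_s^2ds}.
\end{equation}
Since $X_t$ has size $e^{\theta t}$ and $U$ is bounded in
$L^2(\Omega)$, the leading term $2\theta U_t/X_t$ of the error can be
read off. Formula (\ref{formula}) replaces both the expansion of the
numerator and the study of the denominator. The only other ingredient
is the convergence of a two-dimensional Gaussian vector. Young
integration, the Borel-Cantelli lemma, L'H\^opital's rule and limit
theorems for general functionals of $G$ all disappear from the proof.

The reduction to a ratio of two asymptotically independent variables
is Anderson's idea, and the assumptions are those of \cite{EEO}. The
identity behind (\ref{formula}) is, after a change of variable, a
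classical one for the Hardy operator (see Remark \ref{hardy}). We have
not found it used for this estimation problem.

We also prove the strong consistency of $\widetilde\theta_t$ (Theorem
\ref{consistency}). Here the statement in \cite{EEO} needs two
conditions that are used tacitly there, and it is false without them
(see Remark \ref{counter}).

\medskip
\noindent{\bf Examples of the noise $G$.}
Fractional, sub-fractional and bifractional Brownian motions are
handled by three separate computations in \cite{EEO}. In Section 3 we
recover the three cases, for all values of the parameters, from one
lemma on self-similar processes. This lemma also verifies the two
conditions just mentioned.

\section{Asymptotic behavior of the estimator}
Throughout, $G=(G_t,t\geq0)$ is a centered Gaussian process with
continuous paths, $\|\cdot\|_2$ is the norm of $L^2(\Omega)$, and
limits are taken as $t\to\infty$ unless stated otherwise. We keep the
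labels of \cite{EEO}. Its assumption \HH1, the H\"older continuity of
the paths, will not be needed. We do use the next one.
\begin{itemize}
\item[\HH2] There are $c,\gamma>0$ such that
$E(G_t^2)\leq ct^{2\gamma}$ for all $t\geq0$.
\end{itemize}
It implies $G_0=0$ and
$E\int_0^\infty e^{-\theta s}|G_s|ds<\infty$. Hence
\begin{equation}\label{Z}
Z_t:=\int_0^te^{-\theta s}G_sds\longrightarrow
Z_\infty:=\int_0^\infty e^{-\theta s}G_sds\quad\mbox{almost surely.}
\end{equation}
Equation (\ref{OU}) means that $X_t=G_t+\theta\int_0^tX_sds$. This is a
linear ordinary differential equation for $\int_0^tX_sds$, and solving
it gives
\begin{equation}\label{X}
X_t=G_t+\theta e^{\theta t}Z_t.
\end{equation}
Integration by parts in the Riemann-Stieltjes integral gives
\begin{equation}\label{U}
U_t:=e^{-\theta t}\int_0^te^{\theta s}dG_s
=G_t-\theta e^{-\theta t}\int_0^te^{\theta s}G_sds,
\end{equation}
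which is (\ref{X}) with $-\theta$ in place of $\theta$. Therefore
\begin{equation}\label{pair}
X_t=G_t+\theta\int_0^tX_sds,\qquad U_t=G_t-\theta\int_0^tU_sds.
\end{equation}
Almost sure limits of centered Gaussian vectors are centered Gaussian,
so Riemann sums and (\ref{Z}) show that $(Z_\infty,U_t)$ is a centered
Gaussian vector. In particular $Z_\infty\neq0$ almost surely under the
condition
\begin{itemize}
\item[\HH0] $E(Z_\infty^2)>0$.
\end{itemize}
This condition is implicit in \cite[Theorem 2.2]{EEO}, whose
conclusion (\ref{limit}) has $E(Z_\infty^2)$ in a denominator.

\subsection{Strong consistency}
This subsection is not used in the proof of the Cauchy limit.

\begin{theorem}\label{consistency}
Under \HH0 and \HH2, $\widetilde\theta_t\to\theta$ almost surely if
and only if
\begin{equation}\label{growth}
e^{-\theta t}G_t\longrightarrow0\quad\mbox{almost surely.}
\end{equation}
\end{theorem}

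We use one lemma, proved in the Appendix.

\begin{lemma}\label{denominator}
Under \HH2,
$2\theta e^{-2\theta t}\int_0^tX_s^2ds\to\theta^2Z_\infty^2$ almost
surely.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{consistency}]
Put $\xi_t=e^{-\theta t}X_t=e^{-\theta t}G_t+\theta Z_t$. By Lemma
\ref{denominator} and \HH0, strong consistency is equivalent to
$\xi_t^2\to\theta^2Z_\infty^2$ almost surely. By (\ref{Z}), this
follows from (\ref{growth}). Conversely, if
$\xi_t^2\to\theta^2Z_\infty^2>0$, the continuous function $\xi$
eventually has constant sign, so it converges. Then $e^{-\theta t}G_t$
converges almost surely, and the limit is $0$ by \HH2.
\end{proof}

\begin{remark}\label{counter}
In \cite[Theorem 2.1]{EEO}, strong consistency is stated under \HH1
and \HH2 alone, but the proof uses \HH0 and (\ref{growth}). Neither
can be omitted. Let $N$ and $N_{n,k}$ be independent
$\mathcal N(0,1)$ variables.

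(a) The process $G_t=N(\sin t-\theta(1-\cos t))$ is globally Lipschitz
and satisfies \HH2 and (\ref{growth}). Here $X_t=N\sin t$, so
$Z_\infty=0$ and $\widetilde\theta_t\to0$.

(b) If \HH1 is read as a H\"older condition on the whole half-line, it
implies (\ref{growth}). If it is read locally, as the examples of
Section 3 require, it does not. For $n\geq1$ choose $m_n$ with
$P(\max_{k\leq m_n}|N_{n,k}|\leq e^{n^2})\leq2^{-n}$, and tent
functions $\varphi_{n,k}$, $k\leq m_n$, of height $1$ with disjoint
supports in $(n,n+1)$. Then
$G_t=tN+\sum_{n,k}N_{n,k}\varphi_{n,k}(t)$ is locally Lipschitz,
$E(G_t^2)\leq2t^2$, and \HH0 holds because
$E(NZ_\infty)=\theta^{-2}$. By the Borel-Cantelli lemma,
$e^{-\theta t}G_t$ is almost surely unbounded, so $\widetilde\theta_t$
is not strongly consistent.
\end{remark}

\subsection{Asymptotic distribution}
In the notation (\ref{U}), the last two assumptions of \cite{EEO} read
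as follows.
\begin{itemize}
\item[\HH3] $E(U_t^2)\to\sigma_G^2$ for some $\sigma_G>0$.
\item[\HH4] $E(G_sU_t)\to0$ for each $s\geq0$.
\end{itemize}
The following is \cite[Theorem 2.2]{EEO}, with \HH1 removed.

\begin{theorem}\label{cauchy}
Under \HH0 and \HH2--\HH4,
\begin{equation}\label{limit}
e^{\theta t}\big(\widetilde\theta_t-\theta\big)\law
\frac{2\sigma_G}{\sqrt{E(Z_\infty^2)}}\,\mathcal C(1),
\end{equation}
where $\mathcal C(1)$ has the density $1/(\pi(1+x^2))$ on
$\mathbb R$.
\end{theorem}

The proof rests on two lemmas. Each is proved in a few lines in the
Appendix.

\begin{lemma}\label{identity}
If $X$ and $U$ are continuous and satisfy (\ref{pair}), then for all
$t\geq0$,
\[
2\theta\int_0^tX_s^2ds=(X_t-U_t)^2+2\theta\int_0^tU_s^2ds.
\]
\end{lemma}

\begin{lemma}\label{joint}
Under \HH2--\HH4, $M:=\sup_{t\geq0}\|U_t\|_2$ is finite and
$(Z_\infty,U_t)\law(Z_\infty,\sigma_GN)$, where $N\sim\mathcal N(0,1)$
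is independent of $Z_\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{cauchy}]
Put $Y_t=e^{-\theta t}(X_t-U_t)$ and $A_t=2\theta\int_0^tU_s^2ds$. We
have $E(U_t^2)\leq M^2$ and $E(A_t)\leq2\theta M^2t$. Together with
(\ref{Z}), (\ref{X}) and \HH2, this gives, in probability,
\begin{equation}\label{small}
e^{-\theta t}U_t^2\to0,\qquad e^{-\theta t}A_t\to0,\qquad
Y_t=\theta Z_t+e^{-\theta t}(G_t-U_t)\to\theta Z_\infty.
\end{equation}
On the event $\{Y_t\neq0\}$, whose probability tends to $1$, Lemma
\ref{identity} yields
$\widetilde\theta_t=\theta(e^{\theta t}Y_t+U_t)^2/(e^{2\theta t}Y_t^2+A_t)$,
that is,
\[
e^{\theta t}\big(\widetilde\theta_t-\theta\big)
=\theta\,\frac{2Y_tU_t+e^{-\theta t}(U_t^2-A_t)}
{Y_t^2+e^{-2\theta t}A_t}.
\]
By (\ref{small}), Lemma \ref{joint} and Slutsky's lemma,
$(Y_t,U_t)\law(\theta Z_\infty,\sigma_GN)$, while the other two terms
of the fraction tend to $0$ in probability. As $Z_\infty\neq0$ almost
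surely, the continuous mapping theorem gives the limit
$2\sigma_GN/Z_\infty$. This is (\ref{limit}), because the ratio of two
independent $\mathcal N(0,1)$ variables has the law $\mathcal C(1)$.
\end{proof}

\begin{remark}\label{hardy}
Let $Tf(x)=x^{-1}\int_0^xf(y)dy$ be the Hardy operator. Put
$f(e^{2\theta t})=e^{-\theta t}X_t$ for $t\geq0$, and $f=0$ on
$(0,1)$. Then $(f-Tf)(e^{2\theta t})=e^{-\theta t}U_t$, and Lemma
\ref{identity} becomes
\[
\int_0^xf^2=x\,(Tf(x))^2+\int_0^x(f-Tf)^2.
\]
This is the finite-interval form of the classical fact that $I-T$ is
an isometry of $L^2(0,\infty)$; see \cite{BHS} and \cite{KMP}. In
systems theory it is the energy balance of a first-order all-pass
filter.
\end{remark}

\section{Applications to fractional Gaussian processes}
We now check the assumptions for the three examples of \cite{EEO}.
Write $R(s,t)=E(G_sG_t)$. Let $\tau,\tau'$ be independent exponential
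variables of rate $\theta$, and recall that $|\tau-\tau'|$ has the
same law as $\tau$.

\begin{lemma}\label{selfsimilar}
Let $G$ be self-similar of index $\gamma\in(0,1)$, that is,
$R(as,at)=a^{2\gamma}R(s,t)$ for all $a>0$. Suppose that
\begin{itemize}
\item[(i)] for some $\kappa>0$, the function
$g(s,t)=R(s,t)+\frac\kappa2|t-s|^{2\gamma}$ is $C^2$ near $(1,1)$;
\item[(ii)] for each $s>0$, $\partial_tR(s,t)$ exists for $t>s$ and
tends to $0$.
\end{itemize}
Then \HH0, \HH2--\HH4 and (\ref{growth}) hold, with
$\sigma_G^2=\frac\kappa2E(\tau^{2\gamma})
=\kappa\gamma\Gamma(2\gamma)\theta^{-2\gamma}$.
\end{lemma}

\begin{proof}
The function $\phi(x)=x^{-2\gamma}E[(G_1-G_{1-x})^2]$ is continuous on
$(0,1]$. By (i), as $x\to0$,
\[
\phi(x)=\kappa+x^{-2\gamma}\iint_{[1-x,1]^2}\partial_s\partial_tg\,ds\,dt
\longrightarrow\kappa.
\]
So $\phi$ is bounded by some $c$, and self-similarity gives
\begin{equation}\label{incr}
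E[(G_t-G_s)^2]=(t-s)^{2\gamma}\phi(1-s/t)\leq c(t-s)^{2\gamma},
\qquad0\leq s<t.
\end{equation}
Self-similarity also forces $G_0=0$, whence \HH2. By (\ref{incr}) and
Kolmogorov's criterion, $m=E\sup_{[0,1]}|G|$ is finite. Then
(\ref{growth}) follows from
\[
E\sum_{n\geq0}e^{-\theta n}\sup_{[0,n+1]}|G|
=m\sum_{n\geq0}e^{-\theta n}(n+1)^\gamma<\infty.
\]

If \HH0 failed, scaling would give
$\int_0^\infty e^{-\lambda s}G_sds=0$ almost surely for each
$\lambda>0$. The Laplace transform of every $R(\cdot,r)$ would then
vanish. Hence $R=0$, which contradicts $\phi(0+)=\kappa>0$.

Finally, put $D_t(u)=G_t-G_{(t-u)^+}$. By (\ref{U}) and (\ref{incr}),
\[
U_t=\int_0^\infty\theta e^{-\theta u}D_t(u)du,\qquad
\|D_t(u)\|_2\leq\sqrt c\,u^\gamma.
\]
Fix $u,v,s\geq0$. Polarization in (\ref{incr}) gives the first limit
below, and (ii) with the mean value theorem gives the second:
\[
E[D_t(u)D_t(v)]\to
\frac\kappa2\big(u^{2\gamma}+v^{2\gamma}-|u-v|^{2\gamma}\big),\qquad
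E[G_sD_t(u)]\to0.
\]
By dominated convergence, \HH4 holds and
\[
E(U_t^2)\to\frac\kappa2
E\big(\tau^{2\gamma}+(\tau')^{2\gamma}-|\tau-\tau'|^{2\gamma}\big)
=\frac\kappa2E(\tau^{2\gamma}).\qedhere
\]
\end{proof}

In each example we take the continuous version of $G$.
Self-similarity and (i) are visible on the covariance, so Theorems
\ref{consistency} and \ref{cauchy} apply as soon as (ii) is checked.
To evaluate the constant in (\ref{limit}) we use
$\theta^2E(Z_\infty^2)=E[R(\tau,\tau')]$.

\subsection{Fractional Brownian motion}
Here $R(s,t)=\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$.

\begin{proposition}
For every $H\in(0,1)$, $\widetilde\theta_t$ is strongly consistent and
$e^{\theta t}(\widetilde\theta_t-\theta)\law2\theta\,\mathcal C(1)$.
\end{proposition}

\begin{proof}
Take $\gamma=H$ and $\kappa=1$. Condition (ii) holds because
\[
\partial_tR(s,t)=H\big(t^{2H-1}-(t-s)^{2H-1}\big)=O(t^{2H-2}).
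\]
Moreover $E[R(\tau,\tau')]=\frac12E(\tau^{2H})=\sigma_G^2$.
\end{proof}

\subsection{Sub-fractional Brownian motion}
Here $R(s,t)=t^{2H}+s^{2H}-\frac12((t+s)^{2H}+|t-s|^{2H})$.

\begin{proposition}
For every $H\in(0,1)$, $\widetilde\theta_t$ is strongly consistent and
$e^{\theta t}(\widetilde\theta_t-\theta)\law
2\theta(2-2H)^{-1/2}\,\mathcal C(1)$.
\end{proposition}

\begin{proof}
Again $\gamma=H$ and $\kappa=1$, and
\[
\partial_tR(s,t)=H\big(2t^{2H-1}-(t+s)^{2H-1}-(t-s)^{2H-1}\big)
=O(t^{2H-2}).
\]
Since $E[(\tau+\tau')^{2H}]=(2H+1)E(\tau^{2H})$, we get
$E[R(\tau,\tau')]=(2-2H)\sigma_G^2$.
\end{proof}

\subsection{Bifractional Brownian motion}
Here $R(s,t)=2^{-K}((t^{2H}+s^{2H})^K-|t-s|^{2HK})$.

\begin{proposition}
For every $H\in(0,1)$ and $K\in(0,1]$, $\widetilde\theta_t$ is
strongly consistent and (\ref{limit}) holds with
$\sigma_G^2=2^{1-K}HK\,\Gamma(2HK)\theta^{-2HK}$.
\end{proposition}

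\begin{proof}
Take $\gamma=HK$ and $\kappa=2^{1-K}$. Then
\begin{align*}
\partial_tR(s,t)&=2^{1-K}HK\,t^{2HK-1}
\Big[\big(1+(s/t)^{2H}\big)^{K-1}-(1-s/t)^{2HK-1}\Big]\\
&=O(t^{2HK-2H-1})+O(t^{2HK-2}),
\end{align*}
and both exponents are negative.
\end{proof}

The factor $2^{1-K}$ agrees with formula (3.21) of \cite{EEO}, although
it is missing from the limiting variance displayed there.

\section*{Appendix}
We prove the three lemmas of Section 2.

\begin{proof}[Proof of Lemma \ref{denominator}]
By \HH2, $\int_0^\infty e^{-\theta s}G_s^2ds$ has finite expectation.
Hence, almost surely,
\[
e^{-2\theta t}\int_0^tG_s^2ds\leq
e^{-\theta t}\int_0^\infty e^{-\theta s}G_s^2ds\longrightarrow0.
\]
Almost every path of $Z$ is bounded by (\ref{Z}), so dominated
convergence gives
\[
2\theta e^{-2\theta t}\int_0^t(\theta e^{\theta s}Z_s)^2ds
=\theta^2\int_0^t2\theta e^{-2\theta u}Z_{t-u}^2du
\longrightarrow\theta^2Z_\infty^2.
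\]
Now apply the triangle inequality in $L^2([0,t])$ to (\ref{X}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{identity}]
By (\ref{pair}), $X_t-U_t=\theta\int_0^t(X_s+U_s)ds$. Thus $X-U$ is
$C^1$, it vanishes at $0$, and
\[
\frac{d}{dt}(X_t-U_t)^2=2\theta(X_t-U_t)(X_t+U_t)
=2\theta(X_t^2-U_t^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{joint}]
By (\ref{U}) and \HH2, $\|U_t\|_2\leq2\sqrt c\,t^\gamma$, so \HH3
gives $M<\infty$. Since $|E(G_sU_t)|\leq M\sqrt c\,s^\gamma$, Fubini's
theorem, \HH4 and dominated convergence give
\[
E(Z_\infty U_t)=\int_0^\infty e^{-\theta s}E(G_sU_t)ds\longrightarrow0.
\]
The covariance matrix of the centered Gaussian vector $(Z_\infty,U_t)$
therefore tends to $\mathrm{diag}(E(Z_\infty^2),\sigma_G^2)$, which
proves the convergence in law.
\end{proof}

\end{document}
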